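# Ring Thresholds for Impersonation Attacks from Cut Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who impersonates a friendly agent can steer a distributed system toward an inefficient convention. Brown, Borowski, and Marden determined when this is possible for log-linear learning on a ring of $n\ge3$ agents, against an adversary who chooses $k$ agents to influence as a function of the current state. We give a short proof of their threshold for every $1\le k\le n$. Its only tool is that the stationary flow into a set of states equals the flow out, so it needs no resistance trees and no classification of recurrent classes. The proof also shows that, above the threshold, the efficient convention is strictly stochastically stable against every such adversary.

## I. Introduction

Agents in a distributed system act on what they observe of their neighbors. An intruder who passes for a neighbor can therefore change a few local decisions, and these changes may spread through the network. A designer would like to know how much better the desired behavior must be in order to survive such interference.

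Brown, Borowski, and Marden [1], building on [2], pose this question for graphical coordination games. Each agent plays $x$ or $y$ and collects from each neighbor the payoff

$$
\begin{array}{c|cc}
 & x & y\\ \hline
x & 1+\alpha,\ 1+\alpha & 0,\ 0\\
y & 0,\ 0 & 1,\ 1
\end{array}
$$

where $\alpha>0$ is the *payoff gain*. Without interference, log-linear learning selects the all-$x$ profile $\vec x$ [3]. The adversary prefers the all-$y$ profile $\vec y$, and appears to $k$ agents at a time as an extra neighbor playing $y$. Three types are considered in [1]:

- *Fixed intelligent:* the targets are chosen once.
- *Uniformly random:* the targets are redrawn at random at every step.
- *Mobile intelligent:* the targets depend on the current profile.

The principal result on rings is the exact threshold for the mobile intelligent adversary [1, Theorem 6]. A state-dependent policy can destroy reversibility, so the usual potential function is unavailable. The proof in [1] uses Young's resistance trees [4]. It treats $k=1$, $k=2$, and $k\ge3$ separately in both directions, and for $k=2$ it classifies the recurrent classes of an arbitrary policy. We know of no other proof. Later work has studied adversaries who minimize welfare [5], and has compared history-dependent games with potential games by monotone coupling [6].

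We work directly with stationary flows. Their balance across a cut is classical [7, Ch. 1], and underlies the birth–death formulas for two-action population games [8], [9]. On a ring, the number of agents playing $x$ is generally not a Markov chain. It still moves by at most one per step, and that is all we need. Weighing the cost of leaving a convention against the cost of returning is familiar from Ellison [10]. Our optimal policy is a variant of the *balanced policy* of [1], to which the idea of attacking and defending the ends of a block is due.

Our result is a self-contained proof of the mobile threshold, with one calculation in each direction for all $k$. We also recover the other two ring thresholds. The general-graph results of [1] are neither used nor revisited.

## II. Model

### A. Agent behavior

Let $G$ be the ring on $N=\mathbb Z/n\mathbb Z$, with $n\ge3$, and let $\alpha>0$. We identify a profile with the set $X\subseteq N$ of agents playing $x$, so that $\vec x=N$ and $\vec y=\emptyset$. All other states are *mixed*. A *run* of a mixed state is a maximal block of consecutive agents playing the same action. An *arc* is a mixed state with a single $x$-run.

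At each step, one uniformly chosen agent revises its action. It picks each action with probability proportional to $e^{\beta U}$, where $U$ is that action's total payoff and $\beta>0$.

### B. Adversarial influence

An adversary of *capability* $k\in\{1,\dots,n\}$ selects a set $S$ of $k$ agents before the revising agent is drawn. Members of $S$ earn an additional $1$ for playing $y$. For type $\mathrm{FI}(k)$, the set $S$ is constant. For type $\mathrm{UR}(k)$, it is drawn uniformly and independently at each step. For type $\mathrm{MI}(k)$, it is an arbitrary function $S(X)$ of the state.

### C. Resilience metrics

Each policy defines an irreducible, aperiodic Markov chain. Write $P$ for its transition matrix and $\pi$ for its stationary distribution. As in [1, Appendix A], a state $X$ is *strictly stochastically stable* if $\pi(X)\to1$ as $\beta\to\infty$.

For a given type, the *susceptibility* $\alpha^{\rm sus}$ is the supremum of those $\alpha$ for which some policy makes $\vec y$ strictly stochastically stable. The *resilience* $\alpha^{\rm resil}$ is the infimum of those $\alpha$ for which every policy makes $\vec x$ strictly stochastically stable.

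### D. Summary of results

All cases of the mobile threshold come from one formula. Put

$$
b=\begin{cases}2,&k<n,\\ 3,&k=n,\end{cases}
\qquad
d=\begin{cases}0,&k=1,\\ 1,&k=2,\\ n-2,&k\ge3,\end{cases}
\qquad
\theta=\frac{b+d-1}{d+2}. \tag{1}
$$

Informally, creating the first $x$ costs $b$. The adversary can obstruct $d$ of the later growth steps, each of which then costs $1-\alpha$. Creating the first $y$ costs $1+2\alpha$. The threshold $\theta$ is the solution of $b+d(1-\alpha)=1+2\alpha$.

## III. Fixed and uniformly random adversarial influence

We first record the two benchmarks for the mobile adversary.

**Theorem 1** (the threshold of [1, Theorem 3]). *On a ring with $n\ge3$ and $1\le k\le n$,*
$$\alpha^{\rm sus}(G,\mathrm{FI}(k))=k/n.$$

Appendix B gives the potential-function argument of [1]. It is included for completeness and is not used elsewhere.

**Theorem 2** ([1, Theorem 5]). *On a ring with $n\ge3$,*
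$$
\alpha^{\rm sus}(G,\mathrm{UR}(k))=\alpha^{\rm resil}(G,\mathrm{UR}(k))=
\begin{cases}1/2,&1\le k<n,\\ 1,&k=n.\end{cases}
$$

Appendix E obtains this from the proof for the mobile adversary.

## IV. Mobile intelligent adversarial influence

The following is the main theorem.

**Theorem 3.** *Let $G$ be a ring with $n\ge3$, let $1\le k\le n$, and define $\theta$ by (1).*

1. *If $\alpha>\theta$, then $\vec x$ is strictly stochastically stable under every $\mathrm{MI}(k)$ policy.*
2. *There is an $\mathrm{MI}(k)$ policy under which $\vec y$ is strictly stochastically stable whenever $0<\alpha<\theta$.*

*Consequently,*
$$
\alpha^{\rm sus}(G,\mathrm{MI}(k))=\alpha^{\rm resil}(G,\mathrm{MI}(k))=\theta=
\begin{cases}
k/(k+1),&k\in\{1,2\},\\
(n-1)/n,&3\le k\le n-1,\\
1,&k=n.
\end{cases}
$$

The proof is in Appendix D and relies only on Appendices A and C. The value of $\alpha^{\rm sus}$ is the full statement of [1, Theorem 6]. The value of $\alpha^{\rm resil}$ comes at no extra cost.

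Part 1 also fills a gap in the arXiv version of [1]. For $3\le k<n$, the upper bound there rests on the inequality $\alpha^{\rm sus}(G,\mathrm{MI}(n-1))\le\alpha^{\rm sus}(G,\mathrm{FI}(n-1))$. The reason offered, that mobile adversaries are more capable than fixed ones, gives only the reverse inequality. Theorems 1 and 3 confirm that the two quantities are equal.

## V. Summary and future work

Two families of cuts determine the mobile threshold on a ring. Cuts by the number of agents playing $x$ limit every policy at once. Cuts by arc length show that one policy attains this limit.

The first family is available on any graph, while the second uses the shape of the ring. It would be interesting to find other graphs on which a few cuts give matching bounds.

## Appendix

### A. Switching probabilities under log-linear learning

Let $\epsilon=e^{-\beta}\in(0,1)$ and $z^+=\max\{z,0\}$. We write $f\lesssim h$ if $f\le Ch$ for a constant $C$ depending only on $n$, and $f\asymp h$ if $f\lesssim h\lesssim f$.

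Suppose that an agent has $j$ neighbors playing $x$. Let $s=1$ if it is influenced and $s=0$ otherwise. Its payoff for $x$ minus its payoff for $y$ is
$$\Delta=j(2+\alpha)-2-s,$$
so on revising it chooses $x$ with probability $1/(1+\epsilon^{\Delta})$. The probability that it is selected and switches is therefore $\asymp\epsilon^r$, where $r=(-\Delta)^+$ for a switch to $x$ and $r=\Delta^+$ for a switch to $y$:

$$
\begin{array}{c|ccc}
r & j=0 & j=1 & j=2\\ \hline
y\to x & 2+s & (s-\alpha)^+ & 0\\
x\to y & 0 & (\alpha-s)^+ & 2+2\alpha-s
\end{array} \tag{2}
$$

Let $\lambda(X)$ and $\mu(X)$ be the probabilities that the next step from $X$ increases and decreases $|X|$, respectively. Some agent is always influenced, and some agent is uninfluenced unless $k=n$. Hence, for every policy,
$$\lambda(\emptyset)\asymp\epsilon^{b},\qquad \mu(N)\asymp\epsilon^{1+2\alpha}. \tag{3}$$

### B. Stability against a fixed intelligent adversary

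*Proof of Theorem 1:* Let $c(X)$ count the $x$-runs of a mixed state, and put $c(\emptyset)=c(N)=0$. Define
$$\Phi(X)=\alpha|X|-|S\cap X|-(2+\alpha)c(X).$$
Adding an agent with $j$ neighbors in $X$ changes $c$ by $1-j$, and so changes $\Phi$ by $\Delta$. Detailed balance gives $\pi(X)\propto e^{\beta\Phi(X)}$. Thus $\vec y$ is strictly stochastically stable exactly when $\Phi(X)<0$ for every $X\neq\emptyset$.

For $X=N$, this condition reads $\alpha<k/n$. Suppose that it holds, and take the evenly spaced $k$-set
$$S=\{i:\lfloor ki/n\rfloor>\lfloor k(i-1)/n\rfloor\}.$$
An $x$-run of length $\ell$ contains more than $k\ell/n-1$ members of $S$. It therefore contributes less than $(\alpha-k/n)\ell-1-\alpha<0$ to $\Phi$, so $\Phi$ is negative at every mixed state too. ∎

### C. Cut balance for stochastic stability analysis

For every set $\mathcal A$ of states,
$$
\sum_{X\in\mathcal A,\ Y\notin\mathcal A}\pi(X)P(X,Y)
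=\sum_{X\notin\mathcal A,\ Y\in\mathcal A}\pi(X)P(X,Y), \tag{4}
$$
because both sides equal $\pi(\mathcal A)-\sum_{X,Y\in\mathcal A}\pi(X)P(X,Y)$. Taking $\mathcal A=\{X:|X|\le m\}$ gives
$$
F_m:=\sum_{|X|=m}\pi(X)\lambda(X)=\sum_{|X|=m+1}\pi(X)\mu(X),
\qquad 0\le m\le n-1. \tag{5}
$$
We write $p_m=\sum_{|X|=m}\pi(X)$. Note that $F_m\le p_m$.

### D. Stability against a mobile intelligent adversary

*Proof of Theorem 3:* Put $\delta=(1-\alpha)^+$. Let $\delta_m=\delta$ for $1\le m\le d$, and $\delta_m=0$ for $m>d$. The quantity
$$g=b+d\delta-(1+2\alpha)$$
is strictly decreasing in $\alpha$ and vanishes at $\alpha=\theta\in[\tfrac12,1]$.

*Part 1: Every policy fails above the threshold.* Let $\alpha>\theta$, so that $g<0$ and $\delta\le\alpha$. Fix any policy. We claim that every mixed state $X$ satisfies
$$
\lambda(X)\gtrsim\epsilon^{\delta},
\qquad\text{and}\qquad
\lambda(X)\gtrsim\mu(X)\ \text{ if }|X|>d. \tag{6}
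$$

The first bound follows from (2), since some $y$-agent has an $x$-neighbor.

For the second, if some $y$-run has length one or has an uninfluenced end, then $\lambda(X)\gtrsim1$ and we are done. Otherwise every $y$-run has two distinct influenced ends, so $k\ge2$ and $|X|\le n-2$. Since $|X|>d$, this forces $k=2$ and $|X|\ge2$. There is then only one $y$-run, and its ends exhaust $S$. Every $x$-agent is thus uninfluenced and has an $x$-neighbor, so $\mu(X)\lesssim\epsilon^\alpha\le\epsilon^\delta\lesssim\lambda(X)$. This proves (6).

Since $\mu\le1$, (6) gives $\lambda(X)\gtrsim\epsilon^{\delta_{|X|}}\mu(X)$ at every mixed state. Multiplying by $\pi(X)$, summing over $|X|=m$, and using (5), we obtain
$$F_m\gtrsim\epsilon^{\delta_m}F_{m-1},\qquad 1\le m\le n-1.$$
By (3) and (6), we also have $\lambda(X)\gtrsim\epsilon^b$ for all $X\ne N$. Hence, for $0\le m\le n-1$,
$$
\epsilon^{b+d\delta}p_m\ \lesssim\ \epsilon^{d\delta}F_m\ \lesssim\ F_{n-1}
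=\pi(N)\mu(N)\ \lesssim\ \epsilon^{1+2\alpha}.
$$
Therefore $1-\pi(N)\lesssim\epsilon^{-g}\to0$.

*Part 2: One policy succeeds below the threshold.* Let $0<\alpha<\theta$, so that $g>0$ and $\alpha<1$. At state $X$, the adversary follows two rules:

- **Attack.** If some $x$-agent has exactly one $x$-neighbor, influence one such agent.
- **Defend.** If $X$ is an arc with $|X|\le d$, influence the two $y$-agents adjacent to it.

The rules require at most three agents. For $k=1$ the second rule never applies. For $k=2$ it applies only when $|X|=1$, and then the first does not. So at most $k$ agents are required, and we complete $S(X)$ arbitrarily to a $k$-set.

In each mixed state, some end of an $x$-run is either attacked or has no $x$-neighbor. By (2),
$$\text{in each mixed state, some end of an $x$-run switches with probability }\gtrsim1. \tag{7}$$
With (5), this gives $p_m\lesssim F_{m-1}\le p_{m-1}$ for $1\le m\le n-1$. Since $F_0\lesssim\epsilon^b$,
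$$p_m\lesssim\epsilon^b\le\epsilon^2,\qquad 1\le m\le n-1. \tag{8}$$

It remains to show that $\pi(N)\to0$. Let $q_m$ be the stationary mass of the arcs of length $m$. For $1\le m\le n-2$, apply (4) to the set $\mathcal A_m$ consisting of $\emptyset$ and all arcs of length at most $m$. By (7), the flow into $\mathcal A_m$ is $\gtrsim q_{m+1}$.

No step leaves $\mathcal A_m$ from $\emptyset$, and removing an end of an arc does not leave it either. There are just two ways out:

- An arc of length $m$ gains an adjacent agent. That agent has exactly one $x$-neighbor, since $m\le n-2$, and it is influenced if $m\le d$. This flow is $\lesssim\epsilon^{\delta_m}q_m$.
- At some arc, an agent that agrees with both its neighbors switches. This has probability $\lesssim\epsilon$ by (2), so the flow is $\lesssim\epsilon^3$ by (8).

Therefore
$$q_{m+1}\lesssim\epsilon^{\delta_m}q_m+\epsilon^3,\qquad 1\le m\le n-2. \tag{9}$$
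Every state of size $1$ or $n-1$ is an arc. Iterating (9) from $q_1=p_1\lesssim\epsilon^b$, and using (3) and (5), we get
$$
\epsilon^{1+2\alpha}\pi(N)\ \lesssim\ F_{n-1}\ \le\ p_{n-1}=q_{n-1}\ \lesssim\ \epsilon^{b+d\delta}+\epsilon^3.
$$
Thus $\pi(N)\lesssim\epsilon^{g}+\epsilon^{2-2\alpha}\to0$. Together with (8), this gives $\pi(\emptyset)\to1$. ∎

### E. Stability against a uniformly random adversary

*Proof of Theorem 2:* If $k=n$, then $S=N$ at all times and Theorem 3 applies.

If $k<n$, each agent has $s=0$ with probability at least $1/n$, and likewise $s=1$. Each switch therefore has the smaller of its two exponents in (2). In particular, (3) holds with $b=2$, and an agent agreeing with both neighbors switches with probability $\lesssim\epsilon$. Every mixed state has $\lambda(X)\gtrsim1$, so (6) holds with $d=0$. For $\alpha<1$, (7) holds as well.

When $d=0$, these are the only properties of the switching probabilities used in the flow calculations of Appendix D. Both parts therefore apply with $b=2$ and $d=0$, which gives the threshold $1/2$. ∎
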